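# Minimax Regret of Safe Pricing from Link Loads under Time-Varying Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The safe dual gradient method of Turan and Alizadeh prices a network without ever overloading a link. It has regret $O(\sqrt T)$ for fixed capacities and a binary constraint matrix. We determine how far such a guarantee extends when the capacities change arbitrarily and are announced at the start of each round. Utilities are fixed and strongly concave, link prices stay below a known safe cap, and only the link loads are observed, without noise. For every binary matrix, the minimax regret against the per-round optimum is $\Theta(\log T)$. For the worst binary networks with $n$ users and $O(\log^2 n)$ links, it is $n^2\log T$ up to factors polylogarithmic in $n$, once $T\ge 2n$. For matrices with $m\ge2$ rows, entries in $[1/2,1]$ and arbitrarily many users, the worst-case regret per user is $\Theta(T^{1-1/m})$, with constants depending on $m$. If a single column is known only approximately, $m+1$ users already force regret $\Omega(T^{1-2/(m+1)})$. The lower bounds apply to all algorithms that are safe with certainty.

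## I. INTRODUCTION

In network utility maximization (NUM), a coordinator posts a price on each link, and users with private utilities choose their own consumption [2]. In systems such as power distribution grids, the resulting demand must respect the capacities in every round, including those in which the coordinator is still learning.

Turan and Alizadeh [1] met this requirement with the safe dual gradient method (SDGM). It needs only the load on each link and has regret $O(\sqrt T)$. It assumes fixed capacities and a known binary constraint matrix, and its authors name real matrices and uncertain constraints as open directions.

We study both directions in a model where the capacities vary, as they do with renewable supply. The coordinator must be safe for the current capacities and is compared with the best allocation for them. No bound is placed on their variation. We keep the known strong concavity constant $\mu$, the known safe price cap $\overline\lambda$, and the exact load feedback of [1].

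For a matrix $A$ with $m$ links and $n$ users, the natural unit of regret is $B=\overline\lambda^2\|A^Te_m\|^2/\mu$, where $e_m$ is the all-ones vector. Omitting the cost of the first round, we prove the following.

- **Binary matrices.** A centralized variant of the SDGM is safe and has regret $O(m^3nB\log T)$. The factor $\log T$ is necessary for every binary matrix. For $T\ge2n$, the whole bound is tight up to $\mathrm{polylog}(n)$ factors on some networks with $O(\log^2n)$ links (Theorems 1–3).
- **Real matrices.** For fixed $m\ge2$ and entries in $[1/2,1]$, the same algorithm has regret $O(BT^{1-1/m})$. This is tight on a network with $O(T)$ users (Theorems 1 and 4).
- **Uncertain matrices.** Any fixed uncertainty in one column of a binary network with $m\ge2$ links and $m+1$ users forces regret $\Omega(T^{1-2/(m+1)})$ (Theorem 5).
- **The cause.** For every known nonnegative matrix, observing individual demands allows safe regret $O(B\log T)$. Dropping safety allows regret and total overload $O(B\sqrt T)$ from loads alone (Proposition 2).

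The upper bound uses two features of [1]. Sign-based updates keep link prices on a grid, and a binary matrix maps this grid to few prices per user. Most loads can then be deduced from earlier ones by linear algebra. The lower bounds construct changes of the demand curves that cancel in every load observed so far but add up at the price needed next.

**Related work:**

1. *Safe pricing.* The closest improvement of [1] is the $O(\log T)$ regret of [3]. It allows general convex constraints. However, it uses a fixed feasible set, a separate price for each user, individual demands, and higher-order smoothness of the utilities. Theorem 1 needs none of these four. Gradually varying utilities are treated in [4], bandit feedback in [5], and slowly changing constraints in [6]. We know of no earlier bounds for safe pricing under arbitrary capacity sequences.
2. *Pricing from aggregate feedback.* Logarithmic regret for time-varying targets is proved in [7] for one resource and quadratic costs. In [8], tolls learned from road flows have regret and violation $O(\sqrt T)$. Neither work keeps every round feasible.
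3. *Techniques.* Counting linearly independent observations is the noise-free regression argument of [9]; see also the eluder dimension [10]. Theorem 2 and Proposition 2(a) adapt nearest-neighbor arguments for Lipschitz functions, as in [11]. The projection step in Theorem 3 is related to the rigidity of independent random variables [12]. Squaring a polynomial that vanishes at given nodes, as in Theorem 4, is classical in quadrature. Theorem 5 uses the geometry behind the large eluder dimension of a ReLU [13].

**Paper Organization:** Section II gives the model. Sections III and IV present and analyze the algorithm. Section V proves the lower bounds.

**Notation and Basic Definitions:** We write $[n]=\{1,\dots,n\}$, $[\cdot]_+$ for the positive part, and $\|\cdot\|$ for the Euclidean norm. Vector inequalities are componentwise. A differentiable function $f$ on an interval is $\mu$-strongly concave if $f'(x)-f'(x')\ge\mu(x'-x)$ whenever $x\le x'$.

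## II. PROBLEM SETUP

Let $A\in\mathbb R_+^{m\times n}$ have nonzero columns $a_i$, and put $d_i=\|a_i\|_1$. For capacities $c\in\mathbb R^m_+$, the NUM problem is
$$
f^\star(c)=\max\Big\{f(x)=\sum_{i=1}^n f_i(x_i)\;:\;x_i\in\mathcal X_i,\ Ax\le c\Big\}.
$$
The pair $(f_i,\mathcal X_i)$ is private to user $i$ and does not change over time.

**Assumption 1.** Each $\mathcal X_i\subset\mathbb R_+$ is a compact interval, possibly a point, on which $f_i$ is strictly increasing and $\mu$-strongly concave.

The demand $g_i(p)=\arg\max_{x\in\mathcal X_i}\{f_i(x)-px\}$ is then nonincreasing and $1/\mu$-Lipschitz. Link prices $\lambda\in\Lambda=[0,\overline\lambda]^m$ produce the demands $x_i(\lambda)=g_i(a_i^T\lambda)$ and the loads $y(\lambda)=Ax(\lambda)$.

An algorithm knows $A$, $\mu$ and $\overline\lambda$. In round $t$, it receives $c^t$, posts $\lambda^t\in\Lambda$, and observes $y(\lambda^t)$. We impose Assumption 3 of [1] in every round.

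**Assumption 2.** For all $t$ and $j$, if $\lambda\in\Lambda$ and $\lambda_j=\overline\lambda$, then $y_j(\lambda)\le c_j^t$.

An *instance* consists of users and a capacity sequence that satisfy both assumptions.

**Definition 1.** An algorithm is *safe* if $y(\lambda^t)\le c^t$ in every round of every instance. A randomized algorithm must satisfy this for every value of its seed. The regret is
$$
R(T)=\sum_{t=1}^T\big(f^\star(c^t)-f(x(\lambda^t))\big),
$$
taken in expectation if the algorithm is randomized.

For constant capacities, this is the regret of [1]. Our bounds involve
$$
B=\frac{\overline\lambda^2}{\mu}\sum_{i=1}^n d_i^2,\qquad \kappa=\max_{A_{ji}>0}\frac{d_i}{A_{ji}}\ge1 .
$$
For a binary matrix, $\kappa\le m$ is the length of the longest route. For entries in $[1/2,1]$, we have $\kappa\le2m$.

**In the algorithm and all proofs we take $\overline\lambda=\mu=1$.** This amounts to measuring prices in units of $\overline\lambda$, demands in units of $\overline\lambda/\mu$, and utility in units of $\overline\lambda^2/\mu$.

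Since $x(\lambda)$ maximizes $f(x)-\lambda^TAx$, we have, for all $\lambda,z\in\Lambda$,
$$
f^\star(c)-f(x(\lambda))\le\lambda^T(c-y(\lambda)), \tag{1}
$$
$$
f^\star(c)-f(x(\lambda))\ge z^T(c-y(\lambda))\quad\text{if }c=y(z). \tag{2}
$$

We will specify users through their demands. Any strictly decreasing, $1$-Lipschitz function $g:[0,P]\to\mathbb R_+$, continued as a constant beyond $P$, is the demand of a user satisfying Assumption 1. Indeed, take $\mathcal X=[g(P),g(0)]$ and $f'=g^{-1}$.

## III. REPLAYED SAFE DUAL GRADIENT METHOD

The method combines two ideas.

1. *Loads can be deduced without being observed.* Let the *signature* $\chi_\lambda$ be the indicator function of $\{(i,a_i^T\lambda):i\in[n]\}\subset[n]\times\mathbb R$. The load
$$
y(\lambda)=\sum_{i,p}\chi_\lambda(i,p)\,a_ig_i(p)
$$
is linear in the signature. Call $\lambda$ *known* in round $t$ if $\chi_\lambda=\sum_{\tau<t}\beta_\tau\chi_{\lambda^\tau}$ for some real $\beta_\tau$. In that case $y(\lambda)=\sum_{\tau<t}\beta_\tau y(\lambda^\tau)$. Finding $\beta$ is a linear system with at most $nt$ equations.

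2. *A safe method can be replayed on known prices.* In each round, we restart a sign-based iteration from the price cap and run it internally. We post its iterate once it is nearly optimal or is no longer known.

The iteration is the SDGM update with rounding. Given a step size $\gamma$, the slack $s=c^t-y(\lambda)$ and the margin $\Delta=2\gamma AA^Te_m$, set
$$
\lambda_j^+=\begin{cases}\max\{0,\ \gamma\lfloor\lambda_j/\gamma-1\rfloor\}&\text{if }s_j>\Delta_j\quad(j\text{ is loose}),\\[2pt] \min\{1,\ \gamma\lceil\lambda_j/\gamma+2\kappa-2\rceil\}&\text{if }s_j\le\Delta_j\quad(j\text{ is tight}).\end{cases} \tag{3}
$$
Write $\Gamma(\lambda)=\lambda^T(c^t-y(\lambda))$ and $C=12\kappa^2B$.

> **Algorithm 1: Replayed SDGM**
>
> Post $\lambda^1=e_m$. In each round $t\ge2$:
> 1. Receive $c^t$ and set $\lambda\leftarrow e_m$.
> 2. While $\lambda$ is known and $\Gamma(\lambda)>C/t$: take the largest $\gamma\in\{1,\frac12,\frac14,\dots\}$ with $C\gamma\le\Gamma(\lambda)$, and set $\lambda\leftarrow\lambda^+$.
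> 3. Post $\lambda^t=\lambda$ and record $y(\lambda^t)$.

Unlike the SDGM, this algorithm pools the loads of all links and stores their exact values.

## IV. FEASIBILITY AND REGRET ANALYSIS

### A. Feasibility Analysis

Let $q(\lambda)=f(x(\lambda))+\Gamma(\lambda)$ be the dual function of round $t$. The feasibility part of the next proposition follows the argument of [1, Proposition 1].

**Proposition 1.** *If a step of Algorithm 1 starts from $\lambda$ with $y(\lambda)\le c^t$, then $\lambda^+\in\Lambda\cap\gamma\mathbb Z^m$ and*
$$
y(\lambda^+)\le c^t,\qquad \Gamma(\lambda^+)\le3C\gamma,\qquad q(\lambda^+)\le q(\lambda)-\tfrac12\gamma\,\Gamma(\lambda).
$$

*Proof.* The grid property follows from (3). Put $\delta=\lambda^+-\lambda$. Loose links have $-2\gamma\le\delta_j\le-\min\{\gamma,\lambda_j\}\le-\gamma\lambda_j$. Tight links have $0\le\delta_j\le(2\kappa-1)\gamma$, and their slacks sum to at most $\|\Delta\|_1=2\gamma B$.

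*Feasibility.* The price of user $i$ falls by at most $2\gamma d_i$. Hence $y_j$ rises by at most $\Delta_j$, and loose links stay feasible. A tight link with $\lambda_j^+=1$ is feasible by Assumption 2. On any other tight link $j$, each user with $A_{ji}>0$ has
$$
a_i^T\delta\ge(2\kappa-2)\gamma A_{ji}-2\gamma(d_i-A_{ji})=2\gamma(\kappa A_{ji}-d_i)\ge0,
$$
so $y_j$ does not rise.

*Gap.* Since $\|\delta\|_\infty\le2\kappa\gamma$, we have $\|y(\lambda^+)-y(\lambda)\|_1\le2\kappa\gamma B$. Therefore
$$
\Gamma(\lambda^+)\le\sum_{j\text{ loose}}\lambda_j^+s_j+2\gamma B+2\kappa\gamma B .
$$
If $\gamma=1$, the sum is zero. Otherwise it is at most $\Gamma(\lambda)<2C\gamma$. The last two terms total at most $C\gamma$.

*Descent.* The function $p\mapsto\max_x\{f_i(x)-px\}$ has the $1$-Lipschitz derivative $-g_i$. Tight links satisfy $\delta_j\le2\kappa\gamma-\gamma\lambda_j$. Thus
$$
q(\lambda^+)-q(\lambda)\le s^T\delta+\tfrac12\|A^T\delta\|^2\le-\gamma\Gamma(\lambda)+4\kappa\gamma^2B+2\kappa^2\gamma^2B .
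$$
The last two terms total at most $C\gamma^2/2\le\gamma\Gamma(\lambda)/2$. ∎

The starting point $e_m$ is feasible by Assumption 2, so every iterate is feasible.

The loop also terminates. By (1) and feasibility, $0\le q-f^\star(c^t)\le\Gamma\le3C$ after the first step. Every step has $\gamma>1/(2t)$ and so lowers $q$ by more than $C/(4t^2)$. Hence round $t$ takes at most $12t^2+1$ steps.

### B. Regret Analysis

**Theorem 1.** *Algorithm 1 is safe for every nonnegative $A$. On every instance:*

*(a) if $A$ is binary, then $R(T)\le\overline\lambda\|c^1\|_1+84\,\kappa^3\,nB\log_2(4T)$;*

*(b) if $m\ge2$, then $R(T)\le\overline\lambda\|c^1\|_1+84\cdot2^m\kappa^2BT^{1-1/m}$.*

*Proof.* Safety was shown above. By (1), round $t$ costs at most $\Gamma(\lambda^t)$. The first round costs at most $\|c^1\|_1$. Later rounds that post a known price cost at most $\sum_{t=2}^TC/t\le C\ln T$ in total.

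Any other round makes at least one step, because $e_m$ is known. Say that it has *level* $\ell$ if its last step size is $2^{-\ell}$. It then costs at most $3C2^{-\ell}$ by Proposition 1. Since $2^\ell<2T$, there are at most $\log_2(4T)$ levels. The prices posted at level $\ell$ lie in $\Lambda\cap2^{-\ell}\mathbb Z^m$. Their signatures are linearly independent, because each lies outside the span of all earlier ones.

(a) On this grid, $a_i^T\lambda$ takes at most $d_i2^\ell+1\le2\kappa2^\ell$ values. The signatures therefore span a space of dimension at most $2\kappa n2^\ell$. So each level costs at most $6C\kappa n$, and the total after the first round is at most $7C\kappa n\log_2(4T)$.

(b) The grid has at most $2^{m(\ell+1)}$ points, so level $\ell$ costs at most $3C2^m2^{\ell(m-1)}$. Levels with $2^\ell\le T^{1/m}$ cost at most $6C2^mT^{1-1/m}$ together. Each round of a higher level costs at most $3CT^{-1/m}$. Since $\ln T\le T^{1-1/m}$, the total after the first round is at most $(6\cdot2^m+4)CT^{1-1/m}\le7\cdot2^mCT^{1-1/m}$. ∎

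## V. LOWER BOUNDS

Each proof runs the algorithm on a baseline instance whose capacities are chosen independently of the algorithm. We may therefore fix its seed. For each round $t$, we exhibit a second instance with the same capacities and the same observations before round $t$. The algorithm posts the same $\lambda^t$ on both, so it must leave slack on the baseline. When the capacities are random, some realization has regret at least the expectation.

### A. The Logarithm Is Necessary on Every Binary Network

**Theorem 2.** *For every binary $A$, every $T$ and every safe algorithm, some instance has $R(T)\ge\overline\lambda^2\ln(T+1)/(192\mu)$.*

*Proof.* Give user 1 the demand $g(p)=[1-p]_+/2$, and let $\mathcal X_i=\{0\}$ for $i>1$. Let $c^t=g(u^t)e_m$, with the $u^t$ independent and uniform on $[1/4,3/4]$.

Fix $t$ and write $u=u^t$. Let $\rho$ be the minimum of $1/4$ and the distances from $u$ to the earlier prices of user 1. The demand
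$$
\tilde g(p)=g(p)+\tfrac14[\rho-|p-u|]_+
$$
is strictly decreasing and $1$-Lipschitz on $[0,1]$, and it vanishes for $p\ge1$. It thus defines an instance, and this instance has the same past observations.

Since $\tilde g(u+\rho/3)=g(u)$, safety forces $a_1^T\lambda^t\ge u+\rho/3$. On the baseline, user 1 then consumes at least $\rho/6$ less than the optimum $g(u)$, at marginal utility at least $1/4$.

For $0\le v<1/4$, we have $\Pr(\rho\le v)\le4tv$, which gives $\mathbb E\rho\ge1/(8t)$. Round $t$ therefore costs at least $1/(192t)$ in expectation. ∎

### B. Perturbations Hidden by Aggregation

The next two theorems share a baseline. Suppose that
$$
\text{the nonzero entries of }A\text{ lie in }[\tfrac12,1]\quad\text{and}\quad AA^T\succeq\tfrac n{64}I. \tag{4}
$$
Every user has the demand $g(p)=(m+1-p)/2$ on $[0,m]$. The capacities are $c^t=y(z^t)$ for *targets* $z^t\in Z=[\frac1{8m},\frac1{4m}]^m$.

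A *perturbation* is a family of $\frac14$-Lipschitz functions $\phi_i:[0,m]\to[-\frac1{16},\frac1{16}]$. Its effect on the loads is
$$
\psi(\lambda)=\sum_{i}a_i\,\phi_i(a_i^T\lambda).
$$

**Lemma 1.** *Under (4), the baseline is an instance. Run a safe algorithm on it. If a perturbation satisfies $\psi(\lambda^\tau)=0$ for all $\tau<t$, then the regret of round $t$ is at least $\psi_1(z^t)/(40m)$.*

*Proof.* For any perturbation, including zero, $g+\phi_i$ is positive, strictly decreasing and $1$-Lipschitz. If $\lambda_j=1$, each user on link $j$ pays at least $1/2$. Its perturbed demand is then at most
$$
g(\tfrac12)+\tfrac1{16}<g(\tfrac14)\le g(a_i^Tz)\quad\text{for all }z\in Z.
$$
So both assumptions hold.

Let $s=c^t-y(\lambda^t)$ be the baseline slack. Safety on the two instances gives $s\ge0$ and $s\ge\psi(\lambda^t)$. With $v=\lambda^t-z^t$, we have $s=\frac12AA^Tv$, so (4) gives $\|A^Tv\|\le16\|s\|/\sqrt n$. Hence
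$$
\psi_1(z^t)\le\psi_1(\lambda^t)+\tfrac14\|A^Tv\|_1\le s_1+4\|s\|\le5\|s\|_1 .
$$
By (2), the regret of the round is at least $\|s\|_1/(8m)$. ∎

### C. The Factor $n$ Is Necessary for Binary Matrices

**Theorem 3.** *For every sufficiently large $n$, there is a binary matrix with $n$ users and $m=O(\log^2n)$ links with the following property. For every $T\ge n$ and every safe algorithm, some instance has*
$$
R(T)\ge2^{-29}m^{-6}\,nB\ln(T/n).
$$

*Proof.* **The matrix.** Let $r$ be the smallest even integer with $r\ge\log_2n+4$, and let $m=r^2$. Draw $A$ uniformly from $\{0,1\}^{m\times n}$.

The probability that some nonempty set of at most $r$ columns sums to zero modulo 2 is at most $n^r2^{-m}\le16^{-r}$. Moreover, $\mathbb E[AA^T]=\frac n4(I+e_me_m^T)$, and each entry of $AA^T$ has variance at most $n/4$. So $AA^T$ is within $n/8$ of its mean in Frobenius norm, except with probability at most $16m^2/n$.

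For large $n$, we can thus fix $A$ such that $AA^T\succeq\frac n8I$ and any $r$ columns are linearly independent modulo 2. The set $U$ of users on link 1 has size $[AA^T]_{11}\ge n/8$.

**The targets.** In round $t$, let $D$ be the smallest power of two with $D\ge\max\{2,32mt/n\}$. Draw $u$ uniformly from $\{0,\dots,D-1\}^m$, independently of the past, and set
$$
z^t=\frac{e_m+u/D}{8m},\qquad J_i=a_i^Tu\bmod D .
$$
Any $r$ columns of $A$ contain an $r\times r$ submatrix with odd determinant, which is invertible modulo $D$. Hence the $J_i$ are uniform on $\mathbb Z_D$ and $r$-wise independent. From now on, condition on the earlier rounds.

**The perturbation.** For $h\in\mathbb R^{U\times\mathbb Z_D}$ and $i\in U$, let $\phi_i$ interpolate linearly between the values
$$
\phi_i\Big(\frac l{8mD}\Big)=\frac{h(i,\,l\bmod D)}{64mD},\qquad l\in\mathbb Z .
$$
Put $\phi_i=0$ for $i\notin U$. This is a perturbation whenever $\|h\|_\infty\le1$. If $w$ is the indicator vector of $\{(i,J_i):i\in U\}$, then
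$$
\psi_1(z^t)=\frac{w^Th}{64mD}. \tag{5}
$$

Consider the vectors $h$ whose entries sum to zero and for which $\psi(\lambda^\tau)=0$ for all $\tau<t$. They form a subspace of codimension at most $mt$ that does not depend on $u$. Let $Q$ be the orthogonal projection onto it, and let $X=Qw$. Then $w^TX=\|X\|^2$. Since $\mathbb Ew$ is a constant vector, also $X=Q(w-\mathbb Ew)$. We show that $X$ often has a large norm and small entries.

**The norm of $X$.** By pairwise independence, the covariance $\Sigma$ of $w$ is block diagonal. Its trace is $|U|(1-1/D)$ and its operator norm is at most $1/D$. Thus
$$
\mathbb E\|X\|^2=\operatorname{tr}(Q\Sigma)\ge\frac{|U|}2-\frac{mt}D\ge\frac{|U|}4 .
$$
Since $\|X\|^2\le|U|$ always, we have $\|X\|^2\ge|U|/8\ge n/64$ with probability at least $1/8$.

**The entries of $X$.** Fix a coordinate $\alpha$ and write $X_\alpha=\sum_{i\in U}Y_i$, where $Y_i=Q_{\alpha,(i,J_i)}-\mathbb EQ_{\alpha,(i,J_i)}$. Row $\alpha$ of $Q$ and each block of $w-\mathbb Ew$ have norm at most 1. Hence $|Y_i|\le1$, and
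$$
\sum_i\mathbb EY_i^2\le\frac1D\sum_{i,l}Q_{\alpha,(i,l)}^2\le\frac1D .
$$

Expand $\mathbb EX_\alpha^r$, and group the terms by the partition of $[r]$ that records which indices coincide. By $r$-wise independence, partitions with a singleton block contribute zero. Any other partition contributes at most $\prod_{b}\sum_i\mathbb E|Y_i|^{|b|}\le1/D$, where $b$ runs over its blocks.

There are at most $r^r$ partitions and at most $nD$ coordinates. So $\mathbb E\sum_\alpha X_\alpha^r\le nr^r$, and Markov's inequality gives
$$
\Pr(\|X\|_\infty>2r)\le n2^{-r}\le\tfrac1{16}.
$$

**Conclusion.** With probability at least $1/16$, both $\|X\|^2\ge n/64$ and $\|X\|_\infty\le2r$ hold. Then $h=X/(2r)$ is admissible in Lemma 1, and (5) gives $\psi_1(z^t)\ge n/(2^{13}rmD)$.

For $t\ge n$, we have $D\le64mt/n$. The expected regret of round $t$ is therefore at least $2^{-29}n^2/(rm^3t)$. Sum over $n\le t\le T$, and use $B\le nm^2$ and $r\le m$. Earlier rounds have nonnegative regret by safety. ∎

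For $T\ge2n$, this matches Theorem 1(a) up to $\mathrm{polylog}(n)$ factors. At $T=2n$, the regret is at least $BT/\mathrm{polylog}(T)$. With the same users and any one of these capacity vectors held fixed, the bound of [1] is $\mathrm{poly}(m)\,B\sqrt T$. No bound of that form survives varying capacities, even for binary matrices.

### D. Real Matrices

**Theorem 4.** *For every $m\ge2$ and $T\ge1$, there is a matrix $A\in[\frac12,1]^{m\times n}$ with $n\le4^{m+3}T$ such that, for every safe algorithm, some instance has*
$$
R(T)\ge2^{-m-22}m^{-4}\,B\,T^{1-1/m}.
$$

*Proof.* **The matrix.** Let $D=\lceil(64T)^{1/m}\rceil$ and $N=D^m$. Index the users by $k\in\{2D+1,\dots,4D\}^m$, and let $a_k=k/(4D)$. Then $n=2^mN\le4^{m+3}T$. A uniformly random column has independent coordinates of variance $(4D^2-1)/(192D^2)\ge1/64$, so (4) holds.

Draw the targets independently and uniformly from $Z$. The functions
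$$
E_k(\lambda)=\exp(16\pi\mathrm i\,m\,k^T\lambda),\qquad k\in\mathbb Z^m,
$$
are orthonormal for this distribution. Fix $t\le T$, condition on the earlier rounds, and write $z=z^t$.

**A polynomial vanishing at the past prices.** Let $K=\{D+1,\dots,2D\}^m$. The vectors $b\in\mathbb C^K$ with $\sum_kb_kE_k(\lambda^\tau)=0$ for all $\tau<t$ form a subspace of codimension at most $T\le N/64$.

Let $b$ be the orthogonal projection onto this subspace of the unit vector $v$ with entries $v_k=\overline{E_k(z)}/\sqrt N$. Put $G=\sum_{k\in K}b_kE_k$. Since $\mathbb E[vv^*]=I/N$, we have $\mathbb E\|b-v\|^2\le1/64$. Hence, with probability at least $3/4$,
$$
\|b-v\|\le\tfrac14. \tag{6}
$$

**The perturbation.** Write $G^2=\sum_kh_kE_k$. Every frequency in this sum lies in $K+K$, so it indexes a user. Put $h_k=0$ for the other users. By Cauchy–Schwarz, $|h_k|\le\|b\|^2\le1$. With $\omega=64\pi mD$, the functions
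$$
\phi_k(p)=\frac1{4\omega}\operatorname{Re}\big(h_k\exp(\mathrm i\omega p)\big)
$$
therefore form a perturbation. Since $\exp(\mathrm i\omega a_k^T\lambda)=E_k(\lambda)$, differentiating $G^2$ gives
$$
\psi(\lambda)=\frac1{16\omega D}\operatorname{Re}\sum_kk\,h_kE_k(\lambda)=\frac1{8\omega D}\operatorname{Re}\Big(G(\lambda)\sum_{k\in K}k\,b_kE_k(\lambda)\Big).
$$
In particular, $\psi(\lambda^\tau)=0$ for all $\tau<t$.

**Its size at the target.** The mean of $k_1$ over $K$ is $\bar k=(3D+1)/2$, and $k_1\le2D$ on $K$. Under (6), Cauchy–Schwarz gives
$$
G(z)=\sqrt N(1+\xi),\qquad\sum_{k\in K}k_1b_kE_k(z)=\bar k\sqrt N(1+\xi'),
$$
with $|\xi|\le\frac14$ and $|\xi'|\le\frac13$. Then $\operatorname{Re}[(1+\xi)(1+\xi')]\ge\frac13$, so $\psi_1(z)\ge N/(16\omega)$.

By Lemma 1, each round costs at least $\frac34N/(640m\omega)$ in expectation. Substituting $D\le16T^{1/m}$ and $N=2^{-m}n\ge2^{-m}B/m^2$ completes the proof. ∎

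For entries in $[1/2,1]$, the quantity $B$ is within a factor 4 of $nm^2\overline\lambda^2/\mu$. Theorems 1(b) and 4 thus determine the worst-case regret per user up to factors depending only on $m$.

### E. Uncertain Matrices

Consider $A=[\,I_m\ \ a\,]$, which has one local user per link and one long user. For $a=e_m$ this matrix is binary, so the regret is logarithmic when $a$ is known.

**Theorem 5.** *Let $m\ge2$ and $0<\varepsilon\le\frac12$. Suppose that an algorithm is not told $a$ and is safe for every $a\in[1-\varepsilon,1]^m$. Then for every $T$, some instance with $a=e_m$ has*
$$
R(T)\ge2^{-11}\,\frac{\varepsilon^2\overline\lambda^2}{m^2\mu}\,T^{1-2/(m+1)} .
$$
*This holds even if the algorithm observes individual demands.*

*Proof.* Let $J=\lceil T^{1/(m+1)}\rceil$ and $\eta=\varepsilon/J$. List the $J^{m+1}\ge T$ pairs
$$
(v,h)\in\{1-\eta,\dots,1-J\eta\}^{m-1}\times\{l\eta^2/2:l\in[J^2]\}
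$$
in order of nonincreasing $h$. From the $t$-th pair, form
$$
a^{(t)}=(v^t,1),\qquad z^t=\frac1{8m}\Big(2e_{m-1}-v^t,\ 1+h^t+\tfrac12\|v^t\|^2\Big).
$$
Then $z^t\ge e_m/(8m)$ and $\|z^t\|_1\le1/4$. For $\tau<t$,
$$
\langle a^{(t)},z^\tau-z^t\rangle=\frac{\frac12\|v^\tau-v^t\|^2+h^\tau-h^t}{8m}\ge w:=\frac{\eta^2}{16m}. \tag{7}
$$

In the baseline, the local users have demand $g(p)=[1-p]_+/2$, the long user consumes nothing, and $c_j^t=g(z_j^t)$. Safety forces $\lambda^t\ge z^t$ for all $t$.

For round $t$, give the long user the column $a^{(t)}$ and the demand $[b-p]_+$, where $b=\langle a^{(t)},z^t\rangle+w\le\frac12$. A link with price 1 has zero load, so Assumption 2 holds. By (7), the long user consumes nothing before round $t$, so the observations are unchanged.

Let $\sigma=\|\lambda^t-z^t\|_1$. In round $t$, the long user consumes at least $w-\sigma$, while the baseline slack of link $m$ is at most $\sigma/2$. Safety gives $\sigma\ge2w/3$. By (2), the baseline regret of the round is at least $\sigma/(16m)\ge\varepsilon^2/(384m^2J^2)$. Finally, $J\le2T^{1/(m+1)}$. ∎

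### F. The Roles of Safety and Aggregation

Theorem 3 at $T=2n$ and Theorem 4 for $m\ge3$ both fail if either safety or aggregation is removed.

**Proposition 2.** *Let $A$ be any known nonnegative matrix.*

*(a) If individual demands are observed, some safe algorithm has $R(T)\le\overline\lambda\|c^1\|_1+2B(1+\ln T)$.*

*(b) If only loads are observed and $T$ is known, some algorithm has*
$$
\sum_{t=2}^T[f^\star(c^t)-f(x(\lambda^t))]_+\le B\sqrt T,\qquad\overline\lambda\sum_{t=1}^T\|[y(\lambda^t)-c^t]_+\|_1\le B\sqrt T .
$$

*Proof.* Post $\lambda^1=e_m$. In each later round, form a continuous prediction $\hat y$ of $y$. Post a Brouwer fixed point of $\lambda\mapsto\Pi_\Lambda(\lambda+\hat y(\lambda)-c^t)$, where $\Pi_\Lambda$ is the projection onto $\Lambda$.

At this point, $\lambda_j>0$ implies $\hat y_j\ge c_j^t$, and $\lambda_j<1$ implies $\hat y_j\le c_j^t$. By (1), the round costs at most $\|\hat y-y\|_1$. By Assumption 2, the overload of link $j$ is at most $[y_j-\hat y_j]_+$.

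(a) Write $p_i^\tau=a_i^T\lambda^\tau$, and predict $g_i(p)$ by $\min_{\tau<t}\{g_i(p_i^\tau)+|p-p_i^\tau|\}$. This is an upper bound on $g_i(p)$, so the algorithm is safe. Its error at $p_i^t$ is at most $2\rho_i^t$, where $\rho_i^t=\min_{\tau<t}|p_i^t-p_i^\tau|$.

The $k$-th largest of $\rho_i^2,\dots,\rho_i^T$ is at most $d_i/k$. Indeed, the corresponding $k$ prices and $p_i^1$ are pairwise at least that far apart in $[0,d_i]$. The total error is thus at most $\sum_i2d_i^2(1+\ln T)$.

(b) Write $g_i(p)=g_i(d_i)+\int_p^{d_i}\theta_i$ with $0\le\theta_i\le1$. Then $y(\lambda)=y(e_m)+M_\lambda\theta$ for a known linear map $M_\lambda$. In the Hilbert norm $\|\vartheta\|^2=\sum_id_i\int_0^{d_i}\vartheta_i^2$, we have $\|\theta\|^2\le B$ and $\|M_\lambda\vartheta\|_1\le\sqrt B\|\vartheta\|$.

Predict $\hat y(\lambda)=y(e_m)+M_\lambda\vartheta^t$. Starting from $\vartheta^2=0$, run online subgradient descent [14] with step $\eta=T^{-1/2}$ on the losses
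$$
\ell_t(\vartheta)=\|y(e_m)+M_{\lambda^t}\vartheta-y(\lambda^t)\|_1 .
$$
These are convex, $\sqrt B$-Lipschitz and zero at $\theta$. Hence
$$
\|\vartheta^{t+1}-\theta\|^2\le\|\vartheta^t-\theta\|^2-2\eta\,\ell_t(\vartheta^t)+\eta^2B,
$$
and summing gives $\sum_t\ell_t(\vartheta^t)\le B\sqrt T$. ∎

## VI. CONCLUSIONS

On a known binary network, exact link loads suffice to follow arbitrary capacities safely with logarithmic regret. The dependence on $T$ is optimal, and the worst-case dependence on the number of users is nearly optimal. Under varying capacities, both extensions proposed in [1] have a polynomial cost. The worst-case regret per user exceeds $\sqrt T$ from three links on for real matrices, and from four links on for uncertain ones.

All our lower bounds use varying capacities, and they make no claim about a fixed capacity vector. The matrix in Theorem 4 depends on $T$. For a fixed nonnegative rational matrix, the count in Theorem 1(a) still gives $O(\log T)$, with a constant proportional to a common denominator of the entries. Whether every fixed nonnegative real matrix admits logarithmic regret remains open, as does the optimal exponent in Theorem 5.
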